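# Exact convergence rates for factor-augmented sparse MIDAS regressions under τ-mixing and polynomial tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the worst-case prediction error of the factor-augmented sparse-group LASSO of Beyhum and Striaukas for τ-mixing data with polynomial tails. Their bound contains a term that is polynomial in the number of regressors. We show that this term can be deleted throughout the range of dimensions they consider. The resulting rate cannot be improved by any estimator, even with independent Gaussian data. In a much larger range of dimensions, and with dependence measured in a weaker norm, a different polynomial term appears. We find its exact order and show that no choice of tuning parameters avoids it. The same rates hold when the tuning parameters are selected by block cross-validation among fits of limited size.

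*Keywords:* factor models, mixed-frequency data, sparse-group LASSO, τ-mixing, minimax rates, cross-validation

## 1 Introduction

Nowcasts of quarterly aggregates draw on hundreds of monthly and weekly series, which are persistent and prone to extreme values. A basic question is how much accuracy these two features cost. Beyhum and Striaukas (2023), henceforth BS, address it for a regression that combines mixed data sampling (MIDAS) weights, principal components and the sparse-group LASSO.

Let $T$ be the sample size, $p$ the number of regressors, $p_x$ the number of those from which factors are extracted, $s$ the sparsity level and $\alpha_T$ the size of the approximation error. Suppose that the variables have $2q$ moments and that their τ-mixing coefficients decay with exponent $a$. BS bound the mean squared prediction error by
$$O_P\Big(sh_T^2+\alpha_T^2+\frac1{p_x}\Big),\qquad h_T=\sqrt{\frac{\log (2p)}T}\vee\frac{p^{1/\kappa}}{T^{1-1/\kappa}},\qquad \kappa=\frac{(a+1)q-1}{a+q-1}.\tag{1}$$
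Their conditions include $p=o(T^{(\kappa-1)/2})$ and $s=o(\sqrt{T\wedge p_x})$. They attribute the polynomial part of $h_T$ to dependence and heavy tails.

In this paper, we show that the exact rate of their estimator is
$$r_T^2=s\,g_T(s)^2+\alpha_T^2+\frac1{p_x},\qquad g_T(k)=\sqrt{\frac{\log (ep/k)}T}\vee\frac{(p/k)^{1/(2q)}}{T^{1-1/\kappa_*}},\qquad \kappa_*=\frac{(a+1)q-1/2}{a+q-1/2}.\tag{2}$$
The exponent of $p$ is less than half of that in (1), and it does not involve $a$. The upper and lower bounds match without logarithmic losses. Over the whole range of dimensions allowed by BS, the rate (2) reduces to
$$r_{0,T}^2=\frac{s\log(ep/s)}T+\alpha_T^2+\frac1{p_x},\tag{3}$$
which is the minimax rate for independent Gaussian data. In that range, dependence and heavy tails therefore have no effect on the rate. We also prove that block cross-validation attains (2), whereas (1) uses a penalty level that depends on the unobserved errors.

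For example, take $q=5$, $a=4$, $s$ fixed and $p\asymp p_x\asymp T/\log T$, with no approximation error. Then (1) gives $(T\log T)^{-2/3}$, while the actual rate is $\log T/T$. For these exponents, BS need $p=o(T)$, while we allow $p=T^{3.2}$.

The improvement has the following origin. BS apply a Fuk–Nagaev inequality to each coordinate of the score and take a union bound. This counts $p$ times the events that all coordinates share, such as a large regression error. We couple the entire vector with independent blocks once, and we measure the non-Gaussian part of the score in the $\ell_{2q}$ norm. We then show that the error of the estimator is equivalent to a convex function of the score. This equivalence yields the upper bound, the lower bound and the validity of refitting after cross-validation.

**Literature review.** The quantity $h_T$ goes back to Babii, Ghysels and Striaukas (2022), who treat the model without factors. Fan, Masini and Medeiros (2023) study sparse plus dense models at a single frequency. The rate $s\log(ep/s)/T$ is known for the LASSO with sub-Gaussian noise (Bellec, Lecué and Tsybakov, 2018). Babii, Barbaglia, Ghysels and Striaukas (2026) obtain its sparse-group version with estimated factors. They cover panels and large groups, which we do not, but they assume conditionally sub-Gaussian and independent errors, a restricted eigenvalue condition and oracle tuning. The idea of measuring the dependence of a whole vector in one norm appears in Zhang and Wu (2017) and Han and Tsay (2020), who use the sup-norm and functional dependence measures.

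Bellec (2018) identifies a noise barrier and a large signal bias as the two sources of the LASSO error. Lecué and Shang (2026) give matching bounds for Gaussian designs with diagonal covariance. Our Lemma 3.2 is a result of this kind for dependent data with estimated factors. Its proof uses the comparison between error and proximal residual from convex optimization (Drusvyatskiy and Lewis, 2018). Our lower bound relies on long excursions, the usual device for showing that deviation bounds under mixing are tight (Dedecker, Gouëzel and Merlevède, 2018).

Finally, Chetverikov, Liao and Chernozhukov (2021) analyze the cross-validated LASSO for independent data. They lose a logarithmic factor and, unlike us, do not limit the size of the fits. Separating training and validation dates by a buffer follows Racine (2000).

**Notation.** We write $[N]=\{1,\dots,N\}$. For vectors and matrices, $\|\cdot\|_r$ is the entrywise $\ell_r$ norm. The operator norm is $\|\cdot\|_{op}$, the $k$th singular value is $\sigma_k(\cdot)$, and $P_H$ is the projector on the columns of $H$. For a random vector, $|||\zeta|||_r=\sup_{\|d\|_2\le1}(\mathbb E|d^\top\zeta|^r)^{1/r}$. The vector $d_G$ agrees with $d$ on $G$ and vanishes elsewhere. The letters $c,C$ denote positive constants that may change from line to line. Inequalities containing $O_P$ or $o_P$ terms hold with probability going to one, and these terms never depend on the tuning parameters.

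## 2 Factor-augmented sparse MIDAS regression

After the high-frequency lags have been weighted with a dictionary of polynomials, the model of BS reads
$$y_t=w_t^\top\delta+f_t^\top\gamma+a_t+\varepsilon_t,\qquad x_t=Bf_t+u_t,\qquad t\in[T].$$
The vector $w_t\in\mathbb R^p$ collects the weighted predictors and may contain an intercept and lags of $y_t$. Its subvector $x_t\in\mathbb R^{p_x}$ is driven by latent factors $f_t\in\mathbb R^R$, and $a_t$ is an approximation error. Stacking the dates gives $Y=W\delta+F\gamma+A+\mathcal E$ and $X=FB^\top+U$. Let $\alpha_T$ be a deterministic sequence with $\|A\|_2/\sqrt T=O_P(\alpha_T)$.

The coordinates of $w_t$ are partitioned into groups $G\in\mathcal G$ of size at most $G^*$. We call a vector *$k$-sparse* if it is nonzero on at most $k$ groups. We write $\|d\|_{(k)}$ for the largest Euclidean norm of the restriction of $d$ to $k$ groups. The vector $\delta$ is $s$-sparse, with $s\ge1$, and $S$ is the union of its nonzero groups.

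Let $\widehat F$ contain the $R$ leading left singular vectors of $X$, scaled by $\sqrt T$. For $\lambda>0$ and $\mu\in[0,1]$, the estimator is
$$(\widehat\delta,\widehat\gamma)\in\operatorname*{arg\,min}_{d,c}\ \frac1T\|Y-Wd-\widehat Fc\|_2^2+2\lambda\Omega(d),\qquad \Omega(d)=\mu\|d\|_1+(1-\mu)\sum_{G\in\mathcal G}\|d_G\|_2.\tag{4}$$
Its prediction error is $\mathrm{PE}=T^{-1/2}\|W\widehat\delta+\widehat F\widehat\gamma-W\delta-F\gamma\|_2$.

Next, we describe cross-validation. Fix $K\ge2$ and cut $[T]$ into $K$ adjacent blocks whose lengths differ by at most one. The $k$th *training set* is the complement of block $k$. The $k$th *validation set* $I_k$ is block $k$ without its first and last $\ell_0\ge0$ dates. The grid of candidates is
$$\Lambda=\{2^j:\ j\in\mathbb Z,\ |j|\le\log_2T\}\times\mathcal M,$$
where $\mathcal M\subset[0,1]$ is a fixed nonempty finite set.

For each candidate, we compute (4), including the principal components, on the $k$th training set. This gives $\widehat\delta^{(k)}$ and the forecast $w_t^\top\widehat\theta^{(k)}$, where
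$$\widehat\theta^{(k)}=\widehat\delta^{(k)}+X^\dagger(Y-W\widehat\delta^{(k)}).\tag{5}$$
In (5), the matrices contain the training rows only, $X^\dagger$ is the pseudoinverse of the best rank-$R$ approximation of $X$, and the second vector is placed in the coordinates of $x_t$.

Given an integer $m$, a candidate is *admissible* if its $K$ training fits and its full-sample fit are $m$-sparse. We select an admissible candidate that minimizes
$$\mathrm{CV}(\lambda,\mu)=\frac1T\sum_{k\in[K]}\sum_{t\in I_k}(y_t-w_t^\top\widehat\theta^{(k)})^2$$
and report its full-sample fit.

## 3 Theory

We let $T\to\infty$ and allow the model to change with $T$. As in BS, $R$ is fixed and known. Define
$$\Gamma=\mathbb E[w_tf_t^\top],\qquad v_t=w_t-\Gamma f_t,\qquad \Sigma=\mathbb E[v_tv_t^\top],\qquad \zeta_t=(v_t^\top,f_t^\top,\varepsilon_t)^\top,$$
and let $V$ have rows $v_t^\top$.

**Assumption 1.** (i) $\mathbb E[f_tf_t^\top]=I_R$ and $\mathbb E[u_tf_t^\top]=0$. (ii) The eigenvalues of $B^\top B/p_x$ lie in $[c,C]$. (iii) $\|\Gamma\|_\infty+\|\gamma\|_2\le C$.

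**Assumption 2.** (i) $\mathbb E[v_t\varepsilon_t]=0$ and $\mathbb E[f_t\varepsilon_t]=0$. (ii) $|||\zeta_t|||_{2q}\le C$ for some $q>2$. (iii) $\sigma_p(\Sigma)\ge c$.

Under Assumption 1, $B$ and $u_t$ are the rows of $\Gamma$ and $v_t$ that correspond to $x_t$, and $\mathbb E[v_tf_t^\top]=0$.

Mixing coefficients depend on a choice of norm. For a process $\{\zeta_t\}$ with natural filtration $\mathcal F_t$ and a norm $|\cdot|$, set
$$\tau_\ell=\sup_{j\ge1}\ \sup_{t+\ell\le t_1<\dots<t_j}\frac1j\,\mathbb E\sup_\phi\big|\mathbb E[\phi(\zeta_{t_1},\dots,\zeta_{t_j})\mid\mathcal F_t]-\mathbb E\phi(\zeta_{t_1},\dots,\zeta_{t_j})\big|,$$
where $\phi$ ranges over the functions that are 1-Lipschitz for $\sum_{i\le j}|\cdot|$.

**Assumption 3.** The process $\{\zeta_t\}$ is stationary. There is $a>(2q-1)/(2q-4)$ such that, uniformly over $d,d'$ in the unit ball of $\mathbb R^p$, its coefficients for the norm
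$$|\zeta|_{d,d'}=p^{-1/(2q)}\|v\|_{2q}+\|f\|_2+|\varepsilon|+|d^\top v|+|d'^\top v|$$
satisfy $\tau_\ell\le C\ell^{-a}$.

The restriction on $a$ is equivalent to $\kappa_*>2$. BS use the $\ell_1$ norm, which sums over the coordinates, whereas our norm averages over them. The difference is substantial. For $p$ independent AR(1) series with root $\varrho\in(0,1)$, the $\ell_1$ coefficients are of order $p\varrho^\ell$, while ours are $O(\varrho^\ell)$.

**Assumption 4.** We have $G^*+\alpha_T=O(1)$. The integer $m$ satisfies $s=o(m)$, $m=o(p_x)$ and
$$m\,(p/m)^{1/q}\,T^{1/\kappa_*-1}\log^4T=o(1).$$

Such an $m$ exists exactly when the last two conditions hold with $s$ in place of $m$. This allows $s$ to exceed both $\sqrt T$ and $\sqrt{p_x}$. Except in cross-validation, $m$ is only a device of the analysis.

Our first result concerns the score $\xi=V^\top\mathcal E/T$.

**Lemma 3.1.** *Let Assumptions 1–4 hold. For any sequence $k\in[p]$, we can write $\xi=\xi'+\xi''$ with $\|\xi'\|_\infty\le Cg_T(k)$ and $\|\xi''\|_2=O_P(\sqrt k\,g_T(k))$.*

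The next lemma links the score to the error. Let $\operatorname{prox}(z)=\operatorname*{arg\,min}_d\{\|d-z\|_2^2+2\lambda\Omega(d)\}$ and
$$\mathcal R(\xi)=\|\operatorname{prox}(\delta+\xi_{S^c})-\delta\|_{(m)},\qquad e_T=\sqrt{s/T}+\alpha_T+p_x^{-1/2}.$$
For $\mu=1$, the vector inside the norm has entries of size $|\delta_j|\wedge\lambda$ on $S$ and $(|\xi_j|-\lambda)_+$ outside $S$.

**Lemma 3.2.** *Let Assumptions 1–4 hold. The function $\mathcal R$ is convex. For all $(\lambda,\mu)$ and all solutions of (4) with $m$-sparse $\widehat\delta$, each of the three quantities $\mathrm{PE}$, $\|\widehat\delta-\delta\|_2$ and $\mathcal R(\xi)$ is at most $C$ times any other, plus $O_P(e_T)$.*

Lemma 3.2 does not require $\lambda$ to dominate the noise. We can now state the upper bound.

**Theorem 3.1.** *Let Assumptions 1–4 hold. There is a constant $C_*$ such that, with probability going to one, for all $\lambda\ge C_*r_T/\sqrt s$ and $\mu\in[0,1]$, every solution $\widehat\delta$ is $m$-sparse and*
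$$\mathrm{PE}+\|\widehat\delta-\delta\|_2\le C\sqrt s\,\lambda+O_P(r_T).$$
*In particular, $\lambda=C_*r_T/\sqrt s$ gives $\mathrm{PE}^2=O_P(r_T^2)$.*

Every term in this rate is necessary.

**Theorem 3.2.** *Fix $q$ and $a$ as above, and sequences $p,p_x,s,m,\alpha_T$ satisfying Assumption 4. Consider the models with one factor and singleton groups that satisfy Assumptions 1–3, with suitable constants depending only on $q$ and $a$.*

*(i) For large $T$, any estimator $\widehat Y$ satisfies $\|\widehat Y-W\delta-F\gamma\|_2^2/T\ge c\,r_{0,T}^2$ with probability at least $1/3$ in some such model with independent Gaussian observations.*

*(ii) If $r_{0,T}=o(r_T)$, there is a sequence of such models in which, for large $T$ and with probability at least $1/3$, every solution of (4), for every $(\lambda,\mu)$, has $\mathrm{PE}^2\ge c\,r_T^2$.*

By passing to subsequences along which $r_{0,T}/r_T$ converges, we see that no tuning rule gives (4) a worst-case error of smaller order than $r_T$. This includes rules that use the data. Part (ii) concerns the estimator (4) only, and a robust procedure might do better in that range.

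Cross-validation looks at $y_t$ itself, so we must also restrict its dependence.

**Assumption 5.** The process $\{(y_t,w_t,f_t,\varepsilon_t)\}$ is stationary and $\mathbb Ey_t^2\le C$. Its coefficients $\bar\tau_\ell$ for the Euclidean norm satisfy
$$\frac{\ell-\ell_0}T+\sqrt T\,\bar\tau_\ell=O\Big(\frac{\log T}T+\frac1{p_x}\Big)$$
for some $\ell$ with $\ell_0\vee1\le\ell\le T/(4K)$.

If $\bar\tau_\ell\le Cp\varrho^\ell$ with $\varrho<1$, this holds with $\ell\asymp\log T$ and $\ell_0=0$, so that no buffer is needed.

**Theorem 3.3.** *Under Assumptions 1–5, an admissible candidate exists with probability going to one, and the cross-validated estimator satisfies*
$$\mathrm{PE}+\|\widehat\delta-\delta\|_2\le C\min_{(\lambda,\mu)\ \mathrm{admissible}}\ \max_{k\in[K]}\|\widehat\delta^{(k)}(\lambda,\mu)-\delta\|_2+O_P\Big(e_T+\sqrt{\frac{\log T}T}\Big)=O_P(r_T).$$

One difficulty here is specific to τ-mixing. Part of the training set lies after the validation set, and the future of a τ-mixing process may determine its past exactly. The proof therefore shows that admissible fits are stable under small changes of the data.

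We finish by specializing to the setting of BS. By the *BS conditions* we mean their Assumptions 1–4 with three adjustments.

1. BS bound $|||w_t|||_{2q}$ by a constant. This is incompatible with strong factors, because $\mathbb E[x_tx_t^\top]$ has eigenvalues of order $p_x$. We impose the bound on $u_t$ and on the regressors other than $x_t$.
2. BS require $a>(q-1)/(q-2)$ for the variables, but their proofs apply this exponent to products of variables. We use the slightly larger threshold of Assumption 3, under which products have summable autocovariances (Lemma A.1). The passage to products also explains why $\kappa_*$ replaces $\kappa$.
3. We take $G^*$ and $\alpha_T$ bounded. Group sizes are bounded whenever the MIDAS dictionary and the number of autoregressive lags are fixed.

The rate conditions of BS imply
$$p=o(T^{(\kappa-1)/2}),\qquad s\,(p^2/T^{\kappa-1})^{1/\kappa}=o(1),\qquad s=o(\sqrt{T\wedge p_x}).\tag{6}$$

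**Corollary 1.** *Under the BS conditions, Assumptions 1–4 hold with $m=\lceil\sqrt{T\wedge p_x}\rceil$, and $r_T\asymp r_{0,T}$. Hence, for $\lambda=C_*r_T/\sqrt s$,*
$$\frac1T\|W\widehat\delta+\widehat F\widehat\gamma-W\delta-F\gamma\|_2^2=O_P\Big(\frac{s\log(ep/s)}T+\alpha_T^2+\frac1{p_x}\Big).$$
*If $w_t$ contains $y_{t-1}$, the same bound holds for the cross-validated estimator with this $m$ and $\ell_0=\lfloor T/(4K)\rfloor$.*

The last procedure needs no knowledge of $s$, $q$, $a$, $\alpha_T$ or the noise level. By Theorem 3.2(i), its rate is minimax.

## 4 Conclusion

We have found the exact worst-case rate of the factor-augmented sparse-group LASSO under τ-mixing and polynomial tails. In the range of dimensions covered by earlier theory, it equals the Gaussian minimax rate. Beyond that range, rare and persistent episodes eventually create an additional error that tuning cannot remove. Block cross-validation attains the rate in both cases. Our results do not cover weak factors, growing groups, or cross-validation without a limit on the size of the fits.

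## A Proofs

Sections A.1–A.4 prove the theorems and the corollary. Sections A.5 and A.6 prove Lemmas 3.1 and 3.2. They rely on the auxiliary lemmas of Section A.7 and on the known results recalled in Section A.8.

A *sample* is a deterministic subset of $[T]$ made of one or two intervals, each of length of order $T$. We prove Lemmas 3.1 and 3.2 and Theorem 3.1 for any sample, so they also apply to the training sets. For a sample of size $n$, all matrices are restricted to its rows, and we set
$$P=P_{\widehat F},\quad M=I-P,\quad \widehat\Sigma=\frac{W^\top MW}n,\quad \widehat\xi=\frac{W^\top M(F\gamma+A+\mathcal E)}n,\quad \xi=\frac{V^\top\mathcal E}n.$$
Let $\Delta=\widehat\delta-\delta$ and $\|d\|_{\widehat\Sigma}^2=d^\top\widehat\Sigma d$. The vector $\widehat\delta$ minimizes $Q(d)=\|M(Y-Wd)\|_2^2/n+2\lambda\Omega(d)$, so that
$$\widehat\xi-\widehat\Sigma\Delta\in\lambda\,\partial\Omega(\widehat\delta).\tag{A.1}$$
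We often use $\sum_G\|d_G\|_2\le\Omega(d)\le\|d\|_1$.

Write $|\zeta|=|\zeta|_{0,0}$, $\rho_T=T^{-1/2}+p_x^{-1/2}$ and $b=\lceil T^{(2q-1)/(2q(a+1)-1)}\rceil$. Direct calculation gives
$$b^{1-1/q}T^{1/q}\asymp T\,b^{-a(2q-2)/(2q-1)}\asymp T^{1/\kappa_*},\qquad (b/T)^{1-1/(2q)}\asymp b^{-a}.\tag{A.2}$$
Assumption 4 implies $m\rho_T^2\to0$ and, for large $T$, $p\le T^q$.

### A.1 Proof of Theorem 3.1

Apply Lemma 3.1 with $k=s$. We have $g_T(s)\le r_T/\sqrt s\le\lambda/C_*$, $e_T=O(r_T)$ and $s=o(m)$. Lemma A.5(ii) therefore gives
$$\|\widehat\xi\|_{(m)}\le C\sqrt m\,g_T(s)+O_P(r_T)\le(C+o_P(1))\,\lambda\sqrt m/C_*.$$
For large $C_*$, Lemma A.6 shows that every solution is $m$-sparse. For large $C_*$ we also have $\|\xi'_G\|_2\le\lambda$ for all $G$. By (A.6) below, $\mathcal R(\xi)\le\lambda\sqrt{G^*s}+\|\xi''\|_2$. Since $\|\xi''\|_2=O_P(r_T)$, Lemma 3.2 concludes the proof. ∎

### A.2 Proof of Theorem 3.2

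In all the models below, the $f_t$ are independent standard normal variables. The entries of $\Gamma$ equal one for the coordinates of $x_t$ and zero otherwise.

*Proof of (i).* Let the $\zeta_t$ be independent standard normal vectors. It suffices to obtain each of the three terms of $r_{0,T}^2$ separately.

First, take $\delta=0$, $A=0$ and $\gamma=1$. Given the data, the $f_t$ are independent and normal with variance $1/(p_x+2)$. A Gaussian measure gives the most mass to a ball when the ball is centered at its mean. Hence $\|\widehat Y-F\|_2^2/T\ge1/(2p_x+4)$ with probability going to one, uniformly over estimators.

Second, take $\delta=0$ and compare $(\gamma,A)=(0,0)$ with $(\gamma,A)=(\alpha_T,-\alpha_TF)$. The data are the same in the two models, and the targets differ by $\alpha_TF$. On the event $\|F\|_2^2\ge T/2$, one of the two mean squared errors is at least $\alpha_T^2/8$. In one of the models, this happens with probability at least $1/2-o(1)$.

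Third, take $A=0$. Since $s=o(p)$, there are at least $\exp(cs\log(ep/s))$ subsets of $[p]$ of size $s$ whose pairwise symmetric differences have size at least $s/2$ (Massart, 2007, Lemma 4.10). To each subset, attach a vector $\delta$ with that support and entries $\pm c'\sqrt{\log(ep/s)/T}$. Let the signs alternate over the coordinates of $x_t$ in the support. Then $\gamma=-\Gamma^\top\delta$ is bounded, and with this choice the target is $V\delta$.

Condition on $(F,V)$. By Lemma A.3, with probability going to one, any two of these vectors satisfy $\|V(\delta-\delta')\|_2^2\asymp c'^2s\log(ep/s)$. The Kullback–Leibler divergence between the corresponding laws of $Y$ is half of this quantity. For small $c'$, Fano's inequality gives the bound $cs\log(ep/s)/T$ with probability at least $1/2$.

An intercept and a fixed number of lags of $y_t$, with zero coefficients, can be appended to these models. They add only presample values of $y_t$, which are uninformative in each of the three arguments.

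*Proof of (ii).* Let $h=(p/s)^{1/(2q)}T^{1/\kappa_*-1}$. Because $r_{0,T}=o(r_T)$ and $s=o(m)$,
$$r_T^2\sim sh^2,\qquad e_T=o(\sqrt s\,h),\qquad g_T(m)=o(h).$$

*Step 1: the model.* At each date, independently, an episode starts with probability $1/T$. It carries an independent mark $\varsigma$, uniform on the vectors of $\{-1,0,1\}^p$ with $s$ nonzero entries. Let $\varsigma_t$ be the mark of the latest start in $\{t-b+1,\dots,t\}$, and let $\varsigma_t=0$ if there is none. Take independent standard normal vectors $z_t$ and independent random signs $\iota_t$. Define
$$v_t=z_t+L_v\iota_t\varsigma_t,\qquad \varepsilon_t=L_\varepsilon\iota_t1\{\varsigma_t\ne0\},\qquad L_\varepsilon=(T/b)^{1/(2q)},\qquad L_v=L_\varepsilon(p/s)^{1/(2q)}.$$
Let $A=0$ and $\gamma=0$, and let $\delta$ have $s$ entries equal to $h$.

*Step 2: the assumptions.* The symmetry of the marks gives Assumption 2(i), and $\Sigma\succeq I$. We have $\mathbb P(\varsigma_t\ne0)\le b/T$. For $\|d\|_2\le1$, Khintchine's inequality yields
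$$\mathbb E|d^\top\varsigma|^{2q}\le C\,\mathbb E\Big(\sum_jd_j^2|\varsigma_j|\Big)^q\le C\,\mathbb E\sum_jd_j^2|\varsigma_j|\le Cs/p.$$
This proves Assumption 2(ii).

Clearly $\tau_\ell=0$ for $\ell\ge b$. For $\ell<b$, redraw all starts and marks up to date $t$. This produces a copy of the future that is independent of $\mathcal F_t$. At any later date, the two versions differ only through episodes that started in $\{t-b+1,\dots,t\}$. By (A.2),
$$\tau_\ell\le\frac{2b}T\Big(L_v(s/p)^{1/(2q)}+2L_v\sqrt{s/p}+L_\varepsilon\Big)\le8(b/T)^{1-1/(2q)}\le C\ell^{-a}.$$

*Step 3: the error.* With probability tending to $1/e>1/3$, exactly one episode meets $[T]$ and it lies entirely in $[T]$. Let $\varsigma$ be its mark and $J$ the support of $\varsigma$. Then $T\xi$ equals $bL_vL_\varepsilon\varsigma$ plus a vector with $N(0,bL_\varepsilon^2)$ entries. Since $bL_vL_\varepsilon\ge Th$, Lemma A.5(ii) gives $\|\widehat\xi_J\|_2\ge(1-o_P(1))\sqrt s\,h$.

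Suppose that $\lambda\le h/2$. By (A.1), $\|\widehat\xi-\widehat\Sigma\Delta\|_\infty\le\lambda$. Lemma A.5(i) then gives
$$\sqrt{C_0}\,\|\Delta\|_{\widehat\Sigma}\ge\|(\widehat\Sigma\Delta)_J\|_2\ge(1/2-o_P(1))\sqrt s\,h,$$
and Lemma A.5(iii) yields the claim.

Suppose that $\lambda>h/2$. Lemma 3.1 with $k=m$ and Lemma A.5(ii) give $\|\widehat\xi\|_{(m)}=o_P(\sqrt m\,h)$. By Lemma A.6, every solution is $m$-sparse. Since $\mathcal R(\xi)\ge\sqrt s\,(h\wedge\lambda)\ge\sqrt s\,h/2$, Lemma 3.2 yields the claim. ∎

### A.3 Proof of Theorem 3.3

Let $\bar e_T=e_T+\sqrt{\log T/T}$. For an admissible candidate, define
$$\pi^{(k)}_t=w_t^\top(\widehat\theta^{(k)}-\delta)-f_t^\top\gamma,\qquad D_k^2=\frac1T\sum_{t\in I_k}(\pi_t^{(k)})^2.$$
Up to a term that does not depend on the candidate,
$$\mathrm{CV}=\sum_{k\in[K]}\Big\{D_k^2-\frac2T\sum_{t\in I_k}(a_t+\varepsilon_t)\pi_t^{(k)}\Big\}.$$
Call *core* the $k$th block without its first and last $\ell$ dates. We bound the terms in $a_t$, and the terms in $\varepsilon_t$ at the $2(\ell-\ell_0)$ validation dates outside the core, by the Cauchy–Schwarz inequality. We bound the remaining terms by Lemma A.8. Under Assumption 5, the cross term is then at most $O_P(\bar e_T)D_k+O_P(\bar e_T^2)$ in absolute value.

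The expression in braces thus lies between $D_k^2/2-O_P(\bar e_T^2)$ and $2D_k^2+O_P(\bar e_T^2)$. By Lemmas A.7 and A.3, each of $D_k$ and $\|\widehat\delta^{(k)}-\delta\|_2$ is at most $C$ times the other, plus $O_P(e_T)$. The selected candidate $(\widehat\lambda,\widehat\mu)$ therefore satisfies
$$\max_k\|\widehat\delta^{(k)}(\widehat\lambda,\widehat\mu)-\delta\|_2\le C\min_{\text{admissible}}\max_k\|\widehat\delta^{(k)}(\lambda,\mu)-\delta\|_2+O_P(\bar e_T).\tag{A.3}$$

Each date belongs to $K-1$ training sets. Hence the full-sample score $\xi$ is a convex combination of the training scores $\xi^{(k)}$. Lemma 3.2, applied at $(\widehat\lambda,\widehat\mu)$ to all $K+1$ samples, gives
$$\mathrm{PE}+\|\Delta\|_2\le C\mathcal R(\xi)+O_P(e_T)\le C\max_k\mathcal R(\xi^{(k)})+O_P(e_T)\le C\max_k\|\widehat\delta^{(k)}-\delta\|_2+O_P(e_T).$$
Together with (A.3), this proves the inequality of the theorem.

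Since $T^{-1/2}\le r_T/\sqrt s=O(1)$, the grid contains a value of $\lambda$ in $[C_*r_T/\sqrt s,\,2C_*r_T/\sqrt s]$. By Theorem 3.1, this value is admissible with probability going to one, and its training errors are $O_P(r_T)$. Finally, $r_T^2\ge\log(ep)/T+1/p\ge c\log T/T$, so that $\bar e_T=O(r_T)$. ∎

### A.4 Proof of Corollary 1

Under the BS conditions, the rows of $\Gamma$ outside $x_t$ form a matrix of bounded operator norm. Hence $\zeta_t$ is a linear image of $(f_t,u_t,\varepsilon_t)$ and the regressors other than $x_t$, under a map of bounded operator norm. Assumptions 1 and 2 follow. Assumption 3 follows too, because $|\zeta|_{d,d'}\le C\|\zeta\|_2$ and the Euclidean norm is at most the $\ell_1$ norm.

By (6), $s=o(m)$, and clearly $m=o(p_x)$. It remains to compare exponents. Let $\omega=(a+1)q-1>1$. We have
$$\frac1\kappa-\frac1q=\frac{(q-1)^2}{q\omega},\qquad \frac1{\kappa_*}-\frac1\kappa=\frac{1-1/\kappa}{2\omega+1}.$$
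In particular $2<\kappa<q$, and
$$\frac1q\le\frac1\kappa-\frac{(\kappa-1)^2}{\kappa\omega},\qquad \frac2{\kappa_*}\le\frac2\kappa+\frac{\kappa-1}{\kappa\omega}.\tag{A.4}$$

*Case 1: $\kappa\ge3$.* By (A.4),
$$\nu_1:=\frac{\kappa-2}q+\frac2{\kappa_*}-1\le\frac{\kappa-1}{\kappa\omega}\{1-(\kappa-1)(\kappa-2)\}<0.$$
Using $m\le2\sqrt T$ and $p\le T^{(\kappa-1)/2}$, we get $m(p/m)^{1/q}T^{1/\kappa_*-1}\le2T^{\nu_1/2}$. This gives Assumption 4. Since $p\le T^{\kappa-2}$, we also have $sp^{1/q}T^{2/\kappa_*-2}\le T^{\nu_1}s/T=o(r_{0,T}^2)$.

*Case 2: $\kappa<3$.* By (A.4) and the inequality $2-(\kappa-1)^2<3-\kappa$,
$$\nu_2:=\frac{\kappa-1}2\Big(1+\frac1q\Big)+\frac2{\kappa_*}-2\le\frac{\kappa-1}{2\kappa}\Big\{\kappa-3+\frac{2-(\kappa-1)^2}\omega\Big\}<0.$$
Using $m\le2\sqrt p$, we get $m(p/m)^{1/q}T^{1/\kappa_*-1}\le2T^{\nu_2/2}$. This gives Assumption 4. By (6), for large $T$,
$$s\le(T^{(\kappa-1)/2}/p)^{2/\kappa}\le(T^{(\kappa-1)/2}/p)^{1+1/q}.$$
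Hence $sp^{1/q}T^{2/\kappa_*-2}\le T^{\nu_2}/p=o(r_{0,T}^2)$.

In both cases $r_T\asymp r_{0,T}$, and Theorem 3.1 applies.

If $y_t$ is a coordinate of $w_{t+1}$, the BS conditions give $\mathbb Ey_t^2\le C$ and $\bar\tau_\ell\le C(\ell-1)^{-a}$. Take $\ell=\ell_0$. Since $a>1$ and $a>\kappa-1$,
$$\sqrt T\,\bar\tau_\ell\le CT^{1/2-a}\le CT^{-a/2}\le CT^{-(\kappa-1)/2}=o(1/p_x).$$
Assumption 5 holds, and Theorem 3.3 applies. ∎

### A.5 Proof of Lemma 3.1

It suffices to decompose $\sum_tv_t\varepsilon_t$ over one interval. Cut the interval into blocks of length $b$, the last one possibly shorter, and treat the odd and even blocks separately. For either family, Lemma A.2 provides independent copies $\zeta_t^*$ of the blocks. Since
$$\|v_t\varepsilon_t-v_t^*\varepsilon_t^*\|_{2q}\le p^{1/(2q)}|\zeta_t-\zeta_t^*|(|\zeta_t|+|\zeta_t^*|),$$
the replacement changes the sum by a vector of $\ell_{2q}$ norm $O_P(p^{1/(2q)}T^{1/\kappa_*})$.

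Let $Z_i$ be the sum of $v_t^*\varepsilon_t^*$ over the $i$th block. These vectors are independent and centered. Lemma A.1, Minkowski's inequality and (A.2) give, for all $j$,
$$\sum_i\mathbb EZ_{ij}^2\le CT,\qquad \sum_i\mathbb E|Z_{ij}|^q\le CT^{q/\kappa_*},\qquad \sum_i\mathbb E\|Z_i\|_{2q}^q\le C\sqrt p\,T^{q/\kappa_*}.\tag{A.5}$$
Let $l=\log(ep/k)$ and $L=\sqrt{T/l}$. Define
$$Z_j^-=\sum_iZ_{ij}1\{|Z_{ij}|\le L\},\qquad Z_j^+=\sum_iZ_{ij}1\{|Z_{ij}|>L\}.$$

We first bound $Z^-$. We have $|\mathbb EZ_j^-|\le CT/L=C\sqrt{Tl}$. For a large constant $C_1$, Bernstein's inequality gives $\mathbb P(|Z_j^-|>C_1x\sqrt{Tl})\le2e^{-2xl}$ for all $x\ge1$. Integrating, we obtain
$$\mathbb E\sum_j(|Z_j^-|-C_1\sqrt{Tl})_+^2\le CpTl\,e^{-2l}\le CkTl.$$
Thus $Z^-/T$ has a decomposition of the required form.

Next, we bound $Z^+$. Since $\kappa_*>2$ and $l=O(\log T)$, (A.5) yields $\sum_i\mathbb P(|Z_{ij}|>L)\le T^{-c}$ for large $T$. By independence, a given coordinate has at least $N_0$ exceedances with probability at most $T^{-cN_0}$. As $p\le T^q$, there is a constant $N_0$ such that, with probability going to one, no coordinate has that many. On this event,
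$$\|Z^+\|_{2q}\le N_0\Big(\sum_i\|Z_i\|_{2q}^{2q}\Big)^{1/(2q)}\le N_0\Big(\sum_i\|Z_i\|_{2q}^{q}\Big)^{1/q}=O_P(p^{1/(2q)}T^{1/\kappa_*}).$$

Let $z$ be the sum of $Z^+$ and the coupling error, divided by $T$. We have shown that $\|z\|_{2q}=O_P(k^{1/(2q)}g_T(k))$. The squares of the entries of $z$ that exceed $g_T(k)$ in absolute value sum to at most
$$g_T(k)^{2-2q}\|z\|_{2q}^{2q}=O_P(k\,g_T(k)^2).$$
So $z$ also has a decomposition of the required form. ∎

### A.6 Proof of Lemma 3.2

Let $\psi=\operatorname{prox}(\delta+\xi_{S^c})-\delta$. The proximal map acts group by group and is nonexpansive on each group. By Moreau's identity, $z_G-\operatorname{prox}(z)_G$ is the projection of $z_G$ on the dual ball of radius $\lambda$. Within a group, this ball contains the Euclidean ball of radius $\lambda$ and is contained in the $\ell_\infty$ ball of radius $\lambda$. Therefore
$$\|\psi_G\|_2\le\lambda\sqrt{G^*}\ \text{ if }G\subset S,\qquad \|\psi_G\|_2\le(\|\xi_G\|_2-\lambda)_+\ \text{ otherwise}.\tag{A.6}$$
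In the first case, $\|\psi_G\|_2$ does not depend on $\xi$. In the second, it is the distance from $\xi_G$ to a convex set. Since $\mathcal R$ is a monotone norm of these nonnegative convex functions, it is convex.

Let $\widehat e=\|\widehat\xi-\xi_{S^c}\|_{(m)}$, which is $O_P(e_T)$ by Lemma A.5(ii). The vector $\Delta$ is $2m$-sparse. By Lemma A.5(i) and (iii), it suffices to compare $\|\Delta\|_2$ with $\mathcal R=\|\psi\|_{(m)}$.

Condition (A.1) says that $\widehat\delta=\operatorname{prox}(\widehat\delta+\widehat\xi-\widehat\Sigma\Delta)$. Nonexpansiveness gives $\|\Delta-\psi\|_{(m)}\le\|\Delta-\widehat\Sigma\Delta\|_{(m)}+\widehat e$. Hence $\mathcal R\le(2+C_0)\|\Delta\|_2+\widehat e$.

Conversely, let $J$ be the union of the nonzero groups of $\Delta$. We have $\xi_{S^c}-\psi\in\lambda\partial\Omega(\delta+\psi)$. Combining this with (A.1) and the monotonicity of the subdifferential on each group in $J$, we get
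$$(\widehat\xi-\xi_{S^c}+\psi-\widehat\Sigma\Delta)^\top(\Delta-\psi_J)\ge0.$$
Since $\|\psi_J\|_2\le\sqrt2\,\mathcal R$, it follows that
$$c_0\|\Delta\|_2^2\le\sqrt2\,C_0\mathcal R\|\Delta\|_2+\sqrt2\,(\widehat e+\mathcal R)(\|\Delta\|_2+\sqrt2\,\mathcal R).$$
This gives $\|\Delta\|_2\le C(\mathcal R+\widehat e)$. ∎

### A.7 Auxiliary lemmas

Assumptions 1–4 hold throughout this section.

**Lemma A.1.** *For unit vectors $d,d'$ and any set $I$ of dates, $\operatorname{Var}\big(\sum_{t\in I}(d^\top\zeta_t)(d'^\top\zeta_t)\big)\le C|I|$.*

*Proof.* Let $\chi_t=(d^\top\zeta_t)(d'^\top\zeta_t)$. Use the norm of Assumption 3 associated with the first $p$ coordinates of $d$ and $d'$. Lemma A.9 gives a copy $\zeta_\ell^*$ of $\zeta_\ell$ that is independent of $\zeta_0$. Its distance $D$ to $\zeta_\ell$ satisfies $\mathbb ED\le\tau_\ell$ and $|||D|||_{2q}\le C$. By Hölder's inequality and interpolation between these two moments,
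$$|\operatorname{Cov}(\chi_0,\chi_\ell)|=|\mathbb E[\chi_0(\chi_\ell-\chi_\ell^*)]|\le C\,|||D|||_{2q/(2q-3)}\le C\tau_\ell^{(2q-4)/(2q-1)}.$$
This is summable by Assumption 3. ∎

**Lemma A.2.** *Let $J_1,J_2,\dots\subset[T]$ satisfy $\min J_{i+1}\ge\max J_i+b$. There are independent vectors $(\zeta_t^*)_{t\in J_i}$, distributed as $(\zeta_t)_{t\in J_i}$, such that*
$$\sum_i\sum_{t\in J_i}\mathbb E\big[|\zeta_t-\zeta_t^*|(|\zeta_t|+|\zeta_t^*|)\big]\le CT^{1/\kappa_*}.$$

*Proof.* Apply Lemma A.9 with the norm $|\cdot|$. Since $\mathbb E|\zeta_t|^{2q}\le C$, Hölder's inequality and interpolation bound each summand by $C(\mathbb E|\zeta_t-\zeta_t^*|)^{(2q-2)/(2q-1)}$. By concavity, the sum is at most $CT\tau_b^{(2q-2)/(2q-1)}$. We conclude by (A.2). ∎

**Lemma A.3.** *On any sample, $n^{-1}\sum_t(d^\top\zeta_t)^2-\mathbb E(d^\top\zeta_t)^2=o_P(1)$, uniformly over unit vectors $d$ with at most $2G^*m+R$ nonzero entries.*

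*Proof.* It suffices to treat an interval. Let $\beta_T=m(p/m)^{1/q}T^{1/\kappa_*-1}$. Split the dates into residue classes modulo $b$. Each class has size of order $T/b$. Apply Lemma A.2 within each class, with singletons as the sets $J_i$. By Hölder's inequality, $|d^\top\zeta|\le C\sqrt m\,(p/m)^{1/(2q)}|\zeta|$. The coupling therefore changes the empirical mean by $O_P(\beta_T)$, uniformly in $d$.

Let $\zeta_t'$ be $\zeta_t^*$ with the entries larger than $L=(Tp/(bm))^{1/(2q)}$ in absolute value set to zero. By (A.2),
$$\mathbb E\|\zeta_t^*-\zeta_t'\|_2^2\le CpL^{2-2q}=CmL^2b/T\le C\beta_T.$$
The truncation thus changes the empirical and population root mean squares by $o_P(1)$, uniformly in $d$.

Within each class, the $\zeta_t'$ are independent and identically distributed. Lemma A.10 applies with $\omega\le C\beta_T\log^4T=o(1)$. Averaging its bound over the classes completes the proof. ∎

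**Lemma A.4.** *On any sample, with probability going to one, $\sigma_1(X)\asymp\sigma_R(X)\asymp\sqrt{Tp_x}$. Moreover, $\sigma_{R+1}(X)=o_P(\sqrt{Tp_x})$, and*

*(i) $\|P-P_F\|_{op}+\|X^\dagger X-P_B\|_{op}=O_P(\rho_T)$;*

*(ii) $\|MF\|_2+\|P\mathcal E\|_2+\|F^\top M\mathcal E\|_2=O_P(\sqrt T\rho_T)$.*

*Proof.* Lemma A.1 and Assumption 2 give $F^\top F/n=I+o_P(1)$, $\|P_F\mathcal E\|_2=O_P(1)$ and
$$\|U\|_2+\|UB\|_2+\|U^\top F\|_2+\|U^\top\mathcal E\|_2+\|B^\top U^\top\mathcal E\|_2=O_P(\sqrt{Tp_x}).\tag{A.7}$$
They also give $\|U^\top U-n\mathbb E[u_tu_t^\top]\|_2=O_P(p_x\sqrt T)$. Hence $\|U\|_{op}^2=O_P(T+p_x\sqrt T)$.

Consequently, $XX^\top-FB^\top BF^\top$ and $X^\top X-BF^\top FB^\top$ have operator norm $O_P(Tp_x\rho_T)$. The subtracted matrices have rank $R$, with nonzero eigenvalues of order $Tp_x$. Weyl's inequality gives the claims on singular values, and Lemma A.11(i) gives (i). The first two bounds in (ii) follow from (i).

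For the third bound, we use the eigenvector equation as in Bai (2003). Let $M_F=I-P_F$. Let $\Phi$ contain the $R$ leading orthonormal eigenvectors of $XX^\top$, and let $D$ be the diagonal matrix of their eigenvalues. Then
$$\mathcal E^\top M_F\Phi=\mathcal E^\top M_FU(BF^\top+U^\top)\Phi D^{-1}.$$
By (A.7), both $\|\mathcal E^\top M_FUB\|_2$ and $\|\mathcal E^\top M_FU\|_2$ are $O_P(\sqrt{Tp_x})$. Moreover,
$$\|U^\top\Phi\|_{op}\le\|U^\top P_F\|_{op}+\|U\|_{op}\|P-P_F\|_{op}=O_P(\sqrt{Tp_x}\,\rho_T).$$
Hence $\|PM_F\mathcal E\|_2=O_P(\rho_T)$. The identity $F^\top M\mathcal E=(MF)^\top P_F\mathcal E-F^\top PM_F\mathcal E$ finishes the proof. ∎

**Lemma A.5.** *On any sample, the following statements hold with probability going to one, for some constants $0<c_0\le C_0$.*

*(i) Uniformly over $2m$-sparse $d$, $\|PVd\|_2=o_P(\sqrt T)\|d\|_2$ and $c_0\|d\|_2^2\le\|d\|_{\widehat\Sigma}^2\le C_0\|d\|_2^2$. For all $d$, $\|\widehat\Sigma d\|_{(m)}\le\sqrt{C_0}\,\|d\|_{\widehat\Sigma}$.*

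*(ii) $\|\widehat\xi-\xi\|_{(m)}+\|\xi_S\|_2=O_P(e_T)$.*

*(iii) For every solution, $\big|\mathrm{PE}-\|\Delta\|_{\widehat\Sigma}\big|=O_P(e_T)$.*

*Proof.* Let $d$ be a $2m$-sparse unit vector, so that $\|\Gamma^\top d\|_2\le C\sqrt m$. Lemma A.3 and polarization give $\|Vd\|_2^2/n=d^\top\Sigma d+o_P(1)$ and $\|F^\top Vd\|_2/n=o_P(1)$. By Lemma A.4(i), $\|PVd\|_2=o_P(\sqrt T)$. Since $m\rho_T^2\to0$, the vector
$$MWd-Vd=-PVd+MF\Gamma^\top d$$
has norm $o_P(\sqrt T)$. This gives the two-sided bound. The last claim in (i) follows from the Cauchy–Schwarz inequality.

For (ii), write
$$n\,d^\top(\widehat\xi-\xi)=(MWd)^\top(MF\gamma+A)-(Vd)^\top P\mathcal E+(\Gamma^\top d)^\top F^\top M\mathcal E.$$
By (i) and Lemma A.4(ii), the right side is $O_P(T\rho_T+T\alpha_T+\sqrt{mT}\rho_T)=O_P(Te_T)$. Lemma A.1 gives $\|\xi_S\|_2=O_P(\sqrt{s/T})$.

Part (iii) follows from Lemma A.4(ii) and the identity
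$$W\widehat\delta+\widehat F\widehat\gamma-W\delta-F\gamma=MW\Delta-MF\gamma+P(A+\mathcal E).\qquad∎$$

The next lemma adapts the sparsity argument of Bickel, Ritov and Tsybakov (2009).

**Lemma A.6.** *On the event of Lemma A.5(i), suppose that*
$$z:=\|\widehat\xi\|_{(m)}+\lambda\sqrt{G^*s}\le\tfrac14\sqrt{c_0/C_0}\,\lambda\sqrt m.$$
*Then every solution $\widehat\delta$ is $m$-sparse.*

*Proof.* Let $J$ be the union of $S$ and the groups with $\|\widehat\xi_G\|_2>\lambda/2$. It consists of at most $m/16+m/4$ groups. Let $x=\sum_{G\not\subset J}\|\Delta_G\|_2$. By (A.1),
$$\|\Delta\|_{\widehat\Sigma}^2\le\widehat\xi^\top\Delta+\lambda\Omega(\Delta_S)-\lambda\Omega(\Delta_{S^c})\le z\|\Delta_J\|_2-\lambda x/2.$$
Order the groups outside $J$ by decreasing $\|\Delta_G\|_2$, and collect them in batches $J_1,J_2,\dots$ of $m$ groups. Then $\sum_{i\ge2}\|\Delta_{J_i}\|_2\le x/\sqrt m$, so that
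$$\sqrt{c_0}\,\|\Delta_J\|_2\le\|\Delta_{J\cup J_1}\|_{\widehat\Sigma}\le\|\Delta\|_{\widehat\Sigma}+\sqrt{C_0}\,x/\sqrt m.$$
The two displays give $\|\Delta\|_{\widehat\Sigma}\le z/\sqrt{c_0}$, and hence $\|\widehat\Sigma\Delta\|_{(m)}\le\lambda\sqrt m/4$.

If $\widehat\delta_G\ne0$, then (A.1) implies $\|(\widehat\xi-\widehat\Sigma\Delta)_G\|_2\ge\lambda$. For $G\not\subset J$, this forces $\|(\widehat\Sigma\Delta)_G\|_2\ge\lambda/2$. There are at most $m/4$ such groups. ∎

In the last two lemmas, we fix a fold and drop the index $k$. Plain matrices contain the training rows, and $\bar W,\bar X,\bar F,\bar U,\bar V$ contain all $T$ rows. Let $N=\bar XX^\dagger$ and $\pi=\bar W(\widehat\theta-\delta)-\bar F\gamma$.

**Lemma A.7.** *Uniformly over $2m$-sparse $d$, $\|(\bar W-NW)d-\bar Vd\|_2=o_P(\sqrt T)\|d\|_2$. For all admissible candidates,*
$$\|\pi-\bar V\Delta\|_2\le o_P(\sqrt T)\|\Delta\|_2+O_P(\sqrt Te_T).$$

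*Proof.* We have $N=NP$ and $\|N\|_{op}=O_P(1)$. Since $X^\dagger=X^\dagger XX^\dagger$, Lemma A.4(i) and (A.7) give
$$\|\bar UX^\dagger\|_{op}\le\big(\|\bar UP_B\|_{op}+\|\bar U\|_{op}O_P(\rho_T)\big)\|X^\dagger\|_{op}=O_P(\rho_T).$$
Thus $\|NF-\bar FB^\top X^\dagger F\|_2=O_P(\sqrt T\rho_T)$. The training rows of $NF$ form $PF=F-MF$, so $B^\top X^\dagger F=I+O_P(\rho_T)$. Hence $\|NF-\bar F\|_2=O_P(\sqrt T\rho_T)$. Both claims now follow from Lemmas A.4 and A.5(i) and the identities
$$(\bar W-NW)d=\bar Vd-NPVd+(\bar F-NF)\Gamma^\top d,$$
$$\pi=(\bar W-NW)\Delta+(NF-\bar F)\gamma+NP(A+\mathcal E).\qquad∎$$

**Lemma A.8.** *Let Assumption 5 hold, let $I^\circ$ be the core of the fold, and let $\eta=\sqrt T\,\bar\tau_\ell$. For all admissible candidates,*
$$\Big|\frac1T\sum_{t\in I^\circ}\varepsilon_t\pi_t\Big|\le O_P\Big(\sqrt{\frac{\log T}T}\Big)\Big(\frac1T\sum_{t\in I^\circ}\pi_t^2\Big)^{1/2}+O_P(\eta).$$

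*Proof.* Apply Lemma A.9 to the earlier training dates, the core and the later training dates. We mark the independent copies with a star. On these rows, the matrices of $y_t$, $w_t$, $f_t$ and $\varepsilon_t$ change by $O_P(\sqrt T\eta)$ in Euclidean norm. Note that $\eta\to0$.

*Step 1: stability of the principal components.* Lemmas A.4 and A.11(i) give $\|P-P^*\|_{op}=O_P(\eta/\sqrt{p_x})$. Hence $\|PX-P^*X^*\|_{op}=O_P(\sqrt T\eta)$, and Lemma A.11(ii) gives
$$\|X^\dagger-X^{*\dagger}\|_{op}=O_P\big(\eta/(\sqrt Tp_x)\big).$$
For $2m$-sparse unit vectors $d$, we have $\|Wd\|_2=O_P(\sqrt{Tm})$ uniformly. Since $m\le p_x$,
$$\|(MW-M^*W^*)d\|_2+\|MY-M^*Y^*\|_2=O_P(\sqrt T\eta).\tag{A.8}$$
In particular, the starred design has $2m$-sparse eigenvalues bounded away from zero.

*Step 2: stability of the fit.* For every candidate, let $\delta^*$ be a measurable minimizer of the starred objective $Q^*$ over $m$-sparse vectors. Define $\theta^*$ from $\delta^*$ and the starred training data as in (5).

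Consider an admissible candidate. Comparing the objectives with their values at zero shows that $\|\widehat\delta\|_2+\|\delta^*\|_2=O_P(1)$. Similarly, $\sqrt{c_0n}\,\|\delta\|_2\le\|Y-F\gamma-A-\mathcal E\|_2$ shows that $\delta$ is bounded. Since $\widehat\delta$ minimizes the convex function $Q$ and $Q^*(\delta^*)\le Q^*(\widehat\delta)$,
$$c_0\|\widehat\delta-\delta^*\|_2^2\le Q(\delta^*)-Q(\widehat\delta)\le(Q-Q^*)(\delta^*)-(Q-Q^*)(\widehat\delta)\le O_P(\eta)\|\widehat\delta-\delta^*\|_2.$$
In the last step, the penalties cancel and we use (A.8). Thus $\|\widehat\delta-\delta^*\|_2=O_P(\eta)$.

Next,
$$\bar W(\widehat\theta-\theta^*)=(\bar W-NW)(\widehat\delta-\delta^*)+\bar X\big\{X^\dagger(Y-W\delta^*)-X^{*\dagger}(Y^*-W^*\delta^*)\big\}.$$
Both terms have norm $O_P(\sqrt T\eta)$, by Lemma A.7 and Step 1. We also have $\|\theta^*\|_2=O_P(1)$. Therefore $\pi_t^*=w_t^{*\top}(\theta^*-\delta)-f_t^{*\top}\gamma$ satisfies $\sum_{t\in I^\circ}(\pi_t-\pi_t^*)^2=O_P(T\eta^2)$. Since $\|\pi\|_2=O_P(\sqrt T)$ by Lemma A.7,
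$$\frac1T\sum_{t\in I^\circ}(\varepsilon_t\pi_t-\varepsilon_t^*\pi_t^*)=O_P(\eta).$$

*Step 3: independence.* We can write $\pi_t^*=\vartheta^\top(v_t^{*\top},f_t^{*\top})^\top$, where $\vartheta$ depends only on the candidate and the starred training data. Condition on these data, which are independent of the starred core. Then $\varepsilon_t^*\pi_t^*$ is centered, and $\pi_t^{*2}$ has mean at least $c\|\vartheta\|_2^2$. Lemma A.1, Chebyshev's inequality and a union bound over the $O(\log T)$ candidates give
$$\Big|\frac1T\sum_{t\in I^\circ}\varepsilon_t^*\pi_t^*\Big|\le O_P\Big(\sqrt{\frac{\log T}T}\Big)\|\vartheta\|_2,\qquad \frac1T\sum_{t\in I^\circ}\pi_t^{*2}\ge(c-o_P(1))\|\vartheta\|_2^2.$$
Combining these bounds with Step 2 proves the lemma. ∎

### A.8 Pre-existing results

The first lemma is the coupling property of Dedecker and Prieur (2004), in the form given for general metrics in Dedecker et al. (2007, Chapter 5), applied successively to the sets $J_i$.

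**Lemma A.9.** *Let $\{\zeta_t\}$ be integrable, with coefficients $\tau_\ell$ for a norm $|\cdot|$. Let $J_1,J_2,\dots$ be finite sets of dates with $\min J_{i+1}\ge\max J_i+\ell$. On an enlarged probability space, there are independent vectors $(\zeta_t^*)_{t\in J_i}$ such that the $i$th is distributed as $(\zeta_t)_{t\in J_i}$, is independent of the original variables indexed by the earlier sets, and satisfies $\sum_{t\in J_i}\mathbb E|\zeta_t-\zeta_t^*|\le|J_i|\tau_\ell$.*

The second lemma is the standard consequence, by symmetrization, of the inequality of Rudelson and Vershynin (2008).

**Lemma A.10.** *Let $z_1,\dots,z_n\in\mathbb R^{p'}$ be independent and identically distributed, with $\|z_i\|_\infty\le L$. Let $\omega=L^2k\log^4(2np')/n$. With suprema over unit vectors having at most $k$ nonzero entries,*
$$\mathbb E\sup_d\Big|\frac1n\sum_{i}(d^\top z_i)^2-\mathbb E(d^\top z_1)^2\Big|\le C\Big(\omega+\sqrt{\omega\sup_d\mathbb E(d^\top z_1)^2}\Big).$$

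The two parts of the last lemma are due to Davis and Kahan (1970) and Wedin (1973).

**Lemma A.11.** *(i) Let $H,H'$ be symmetric. Suppose that the $R$th and $(R+1)$th largest eigenvalues of $H$ differ by $g>0$, and that $\|H-H'\|_{op}\le g/4$. Then the projectors on their $R$ leading eigenvectors differ by at most $C\|H-H'\|_{op}/g$ in operator norm.*

*(ii) If $H,H'$ have the same size and rank, their pseudoinverses satisfy $\|H^+-H'^+\|_{op}\le3\|H^+\|_{op}\|H'^+\|_{op}\|H-H'\|_{op}$.*
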